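# Bayesian Filtering Can Break Fictitious Play in Two–Player Zero–Sum and Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play converges to equilibrium in zero–sum games and in potential games. *Filtered fictitious play* (FFP) adapts it to noisy observations of actions by passing each observation through a Bayesian filter. We prove that this filter can destroy both guarantees, with only two players. Throughout, the noise channel is known and identifies mixed strategies, and step sizes are square–summable.

First, for every full–support channel on three or more actions, we construct an open set of zero–sum games in which FFP stays away from equilibrium forever. This happens with high probability from an open set of priors when steps are small, even if the other player is observed perfectly. Second, we prove the same for 3×3 common–interest games under uniform noise of any level $\varepsilon\in(0,2/3)$. After dominated actions are added, both failures occur with uniform noise on both players, with positive probability from every fully mixed prior. This refutes the published convergence claim for FFP in potential games.

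Third, we prove a converse to the zero–sum convergence theorem: a consistent filter on three or more actions that keeps the equilibrium set of every zero–sum game stable must be unbiased. For the Bayesian filter this gives an exact criterion. Stability, and convergence under weakened best responses, hold in all zero–sum games if and only if the channel does nothing but erase observations, at a rate independent of the action.

## 1 Introduction

Under fictitious play, each agent best responds to the historical frequencies of the others' actions. Its beliefs approach the set of Nash equilibria (NE) in two–player zero–sum games [16] and in potential games [13], and both results survive vanishing errors in the best responses [9]. Agents that watch each other through sensors, however, make errors that do not vanish.

Chapman, Williamson and Jennings [3] proposed FFP for this setting. On receiving a signal, an agent computes a posterior over the action just played, with its current belief as the prior, and moves its belief towards that posterior. Their Corollary 2, and the discussion following it, assert that this restores convergence in potential games. They leave open whether it finds mixed equilibria, and suspect that it does not.

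The Bayesian filter does learn any fixed mixed strategy. The difficulty is the route it takes. Evidence against the action currently believed also counts in favour of actions that are not being played, so the belief in those actions can rise. The analysis in [3] considers stationary points and does not see this effect.

Our first contribution is to show that the effect sustains cycles in zero–sum games, for *every* full–support channel on at least three actions (Theorem 1). Our second is a 3×3 common–interest game, for each uniform noise level in $(0,2/3)$, in which the players reach the optimal outcome and abandon it infinitely often (Theorem 2). These cycles use exact best responses and survive perturbation of the payoffs. They transfer to the model of [3], where both players are observed with noise (Corollary 1).

Our third contribution concerns general filters of the form considered in [3]. We show that if a consistent filter on at least three actions is biased anywhere, however slightly, then the equilibrium set of some zero–sum game is unstable (Theorem 3). This identifies exactly the channels for which the Bayesian filter retains the zero–sum guarantee of weakened fictitious play (Theorem 4).

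**Related work:** Boutilier [2] updates fictitious play with likelihood estimates. Medhin, Papanicolaou and Zrida [12] use an EM filter, and doubt that it converges when both players use it. Nguyen, Alpcan and Başar [14] correct observation errors in 2×2 games by inverting the channel. In statistics, the Bayesian filter is the quasi–Bayes recursion of Smith and Makov [20], which is consistent on independent data [11].

The stability result to which Theorem 3 is a converse is proved in [7, 8], and in [6] for unequal speeds. Shapley [19] found cycles of fictitious play in general–sum games, and our common–interest cycle has his six–step pattern. Lin et al. [10] recently showed that a different algorithm, regret matching, can fail in potential games, though not with two players or generic payoffs. The sources of individual proof ideas are noted where we use them.

**Paper structure:** Section 2 defines the model and links the random process to its mean dynamics. Section 3 constructs the cycles. Section 4 treats general filters. Section 5 gives the consequence for decentralised POMDPs, and Section 6 concludes.

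## 2 Preliminaries

This section describes the games, the filters, and the tool with which we prove non–convergence.

### 2.1 Zero–Sum and Potential Games

The row player has $m$ actions and mixed strategy $x$. The column player has finitely many actions and mixed strategy $y$. We write $e_a$ for the pure strategy $a$.

A game is specified by affine functions $f_k(x)$, giving the row player's payoff against column $k$. The column player minimises this payoff in a *zero–sum* game. It maximises it in a *common–interest* game, which is a potential game. We write $E$ for the set of NE.

### 2.2 Filtered Belief Revision

When action $a$ is played, the opponent receives a signal $o$ from a finite set with probability $K_a(o)$. The two players' signals are drawn independently, given the current actions. Put $K_x=\sum_a x_aK_a$. We always assume that the vectors $K_a$ are linearly independent, so that $K_x$ identifies $x$.

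**Definition 1** *A channel has **full support** if $K_a(o)>0$ for all $a,o$. It is **uniform noise** of level $\varepsilon\in(0,1-1/m)$ if it reports the true action with probability $1-\varepsilon$, and otherwise a uniformly chosen different action. It is an **erasure channel** if each signal is either possible under only one action or equally likely under all actions.*

Uniform noise is the model of [3]. Perfect observation is an erasure channel.

A *filter* $\phi(o,x)$ returns a distribution over actions, and is locally Lipschitz on fully mixed $x$. Starting from a fully mixed prior, the belief about the row player follows

$$x^{t+1}=x^t+\alpha^{t+1}\big(\phi(o^t,x^t)-x^t\big),$$

and similarly for $y^t$. We assume $\alpha^t\in(0,1)$, $\sum\alpha^t=\infty$ and $\sum(\alpha^t)^2<\infty$. In *FFP* each player chooses a best response to its belief, with ties broken arbitrarily. In *weakened FFP* it chooses an action whose payoff is within $\delta^t$ of the best, where $\delta^t\to0$ almost surely.

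The *drift* under action $b$ is $F_b(x)=\sum_oK_b(o)\phi(o,x)-x$. For a mixed action $\beta$, put $F_\beta=\sum_b\beta_bF_b$.

**Definition 2** *A filter is **consistent** if, for fully mixed $x$, $F_\beta(x)=0$ exactly when $\beta=x$. It is **unbiased** if $F_b(x)=g(x)(e_b-x)$ for all $b$ and fully mixed $x$, for some scalar gain $g(x)$.*

The *Bayesian filter* is $\phi_a(o,x)=x_aK_a(o)/K_x(o)$. This is the posterior update described in equations (10)–(11) of [3]. Its drift satisfies

$$\frac{F_b(x)_a}{x_a}=G_{ab}(x)-1,\qquad G_{ab}(x)=\sum_o\frac{K_a(o)K_b(o)}{K_x(o)}.\tag{1}$$

It is consistent, since $F_x(x)=0$ and

$$\sum_a\beta_a\frac{F_\beta(x)_a}{x_a}=\sum_o\frac{(K_\beta(o)-K_x(o))^2}{K_x(o)}>0\quad\text{for }\beta\ne x.\tag{2}$$

On an erasure channel its drift is $\nu(e_b-x)$, where $\nu>0$ is the probability of a revealing signal.

### 2.3 Mean Dynamics and Traps

On the time scale $\sum\alpha^t$, beliefs approximate the differential inclusion

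$$\dot x=F_\beta(x),\qquad \dot y=F'_{\beta'}(y).\tag{3}$$

Here $F'$ is the drift of the belief about the column player, and $\beta,\beta'$ are mixed best responses to $y,x$ respectively. We call $E$ *stable* if solutions that start close enough to $E$ remain in any given neighbourhood of it.

**Definition 3** *A **trap** is a nonempty compact set $C$ of beliefs such that, for some $T$, every solution of (3) starting in $C$ is in the interior of $C$ at some time in $[1,T]$, and has not met $E$ by then. Interiors are relative to the product of the simplices.*

The next lemma is a form of the principle that stochastic approximations reach attractors with positive probability [5].

**Lemma 1** *Suppose both filters are Bayesian, each channel has full support or is an erasure channel, and $C$ is a trap. There is $\gamma>0$ such that the following hold in the given game and in all games with sufficiently close payoffs.*

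*(a) If the beliefs are in $C$ at time $t_0$, they remain at distance at least $\gamma$ from $E$ forever, with probability $1-O\big(\sum_{t>t_0}(\alpha^t)^2\big)$.*

*(b) If both channels have full support, then from every fully mixed prior there is positive probability that the beliefs eventually remain at distance at least $\gamma$ from $E$.*

**Proof:** The drifts are Lipschitz on the closed simplices, so (3) is bounded and has convex values and closed graph. The set $R$ visited during $[0,T]$ by solutions from $C$ is therefore compact. It is disjoint from $E$. Choose $\gamma$ so that $R$ is at distance at least $2\gamma$ from the equilibria of all nearby games.

Suppose that the step sizes, the partial sums of the martingale noise and the change in payoffs are all at most $\iota$. If $\iota$ is small, any belief path from $C$ returns to $C$ after a time in $[1/2,T+1]$, staying within $\gamma$ of $R$. Otherwise, letting $\iota\to0$ and applying Arzelà–Ascoli would give a solution that contradicts Definition 3. Doob's inequality bounds all the noise sums after $t_0$ with the stated probability. Iterating the return proves (a).

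For (b), take a fully mixed pair $(p,q)$ in the interior of $C$. Suppose for the moment that signals are independent draws from $K_p$. Let $\chi^t$ be the quantity (2) with $\beta=p$ and $x=x^t$. The nonnegative process $\sum_ap_a\log(p_a/x^t_a)$ has conditional increment $-\alpha^{t+1}\chi^t+O((\alpha^{t+1})^2)$. By supermartingale convergence, it converges and $\sum\alpha^{t+1}\chi^t<\infty$. Hence $x^t\to p$, as in [11], and likewise $y^t\to q$.

So some signal sequence puts the beliefs in $C$ at all late times. Each finite part of it has positive probability, whatever actions are played. Now apply (a). □

## 3 Cycles under Perturbed Observations

In this section all filters are Bayesian. We construct traps with noise on the row player only, and then add noise on the column player. Both constructions use the following effect.

**Example 1** *Take uniform noise on three actions and a belief close to $e_1$. If action 2 is played, then by (1) the belief in action 3 grows at an exponential rate close to $(1-3\varepsilon/2)^2/(1-\varepsilon)$. This rate tends to 1 as $\varepsilon\to0$. Reducing the noise shrinks the region where the effect occurs, but does not weaken it.*

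### 3.1 Zero–Sum Games

**Theorem 1** *Let the row player be observed through any full–support channel on $m\ge3$ actions, and the column player through any erasure channel. Then some $m\times5$ zero–sum game has a trap, on which $y$ is fully mixed.*

**Proof:** *Coordinates.* We have

$$G_{23}(e_1)+G_{21}(e_3)=\sum_oK_2(o)\left(\frac{K_3(o)}{K_1(o)}+\frac{K_1(o)}{K_3(o)}\right)>2.$$

After relabelling, we may therefore assume $G_{23}(e_1)>1$. For $a,b\ne1$ put

$$\Gamma_{ab}=G_{ab}(e_1)-1=\sum_o\frac{(K_a(o)-K_1(o))(K_b(o)-K_1(o))}{K_1(o)}.$$

This matrix is positive definite, and $\Gamma_{23}>0$. When $1-x_1=O(\eta)$ and $a\neq1$, equation (1) gives

$$\frac{d}{dt}\log x_a=\begin{cases}\Gamma_{ab}+O(\eta)&\text{under row }b\ne1,\\[2pt] -\sum_{b\ne1}\Gamma_{ab}x_b+O(\eta^2)&\text{under row }1.\end{cases}\tag{4}$$

Let $\Gamma_0$ be the block of $\Gamma$ on $\{2,3\}$. Define $z=(z_2,z_3)$ by

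$$(x_2,x_3)=\eta\big((1,1)+h\Gamma_0z\big).$$

We take $h$ small, and then $\eta$ sufficiently small given $h$. While $z$ is bounded and $\sum_{a>3}x_a=O(h\eta)$,

$$h\dot z=\begin{cases}-\eta\big((1,1)+O(h)\big)&\text{under row }1,\\ (1,0)+O(h)&\text{under row }2,\\ (0,1)+O(h)&\text{under row }3.\end{cases}\tag{5}$$

*The game.* The five columns have the following payoffs, which are affine in $(x_2,x_3)$.

| Column | Payoff | Signs of gradient in $(x_2,x_3)$ |
|---|---|---|
| O | $0$ | $(0,0)$ |
| A | $z_3$ | $(-,+)$ |
| B | $1+2z_2-z_3$ | $(+,-)$ |
| P | $\Gamma_{23}(\tfrac12-z_2)+\Gamma_{33}(1-z_3)$ | $(0,-)$ |
| D | $f_P+\lambda(1-4z_2+3z_3)$ | $(-,-)$ |

The signs follow because $\Gamma_0^{-1}$ has positive diagonal and negative off–diagonal entries, $f_P$ depends only on $x_3$, and $\lambda>0$ is a small constant. We also subtract $\sum_{a>3}x_a$ from every column. Rows $a>3$ are then strictly dominated by row 1, and the column player's comparisons are unchanged.

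Let $u_2,u_3$ be the payoff advantages of rows 2 and 3 over row 1, multiplied by $h\eta$. Under column $k$,

$$\dot u=\nu(v_k-u),$$

where $v_k$ has the signs in the table and does not depend on $h$ or $\eta$. In particular, column O rescales $u$ without changing the row player's choice.

The orbit will follow the triangle with vertices $(0,0)$, $(0,1)$, $(1,1)$. On it, the functions $f_A$, $f_B$ and $f_D-f_P$ vanish at these respective vertices and are positive elsewhere. The function $f_P$ is negative at $(1,1)$. It is positive at the other two vertices and at $(\frac12,\frac12)$.

*One round.* Fix a small constant $\sigma$ before choosing $h$. Start with

$$|z_3-\tfrac12|\le\sigma,\qquad s=z_2-z_3\in[-\sigma,\sigma],\qquad u_2,u_3<0.$$

1. Row 1 and column O are played until $z_3=0$. This takes time of order $h/\eta$, so by then $|u|\le h^2$.

2. Column A raises $u_3$ and keeps $u_2$ negative. The row player changes to 3, which brings $z_3$ back to zero. This takes time $O(h^2)$, so column O resumes at $z=(s,0)+O(h)$.

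3. Row 3 continues until $f_B=0$. Column B then raises $u_2$ and lowers $u_3$, so the row player changes to 2, possibly by way of 1. By (5), $f_B$ falls under rows 3 and 1 and rises under row 2. Column O therefore resumes only after row 2 has become the strict best response. This again takes time $O(h^2)$, and leaves $z=(s,1+2s)+O(h)$.

4. Row 2 continues, and $f_P$ becomes negative. Column P is played for a time of order $h$. It makes $u_3$ negative, while $u_2$ stays positive and $O(h^2)$.

5. Column D takes over at $z=(1+\frac32s,1+2s)+O(h)$. It makes $u_2$ negative within time $O(h^2)$, and the row player returns to 1.

6. As $z$ drifts down the diagonal, the column player uses D, then P for a time of order $h/\eta$, then O. Both $u_2$ and $u_3$ stay negative. When $z_3=\frac12$, we have $z_2-z_3=-s/2+O(h)$.

Every switch is a strict crossing during which the other player's action is fixed. So this describes every solution, and $z$ returns to the interior of its starting set.

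*The dominated rows.* We must justify the bound assumed in (5). For $a>3$, let $(k_{a2},k_{a3})=\Gamma_0^{-1}(\Gamma_{2a},\Gamma_{3a})$, and put

$$\mu_a=\frac{x_a}{\eta}\Big(\frac{x_2}{\eta}\Big)^{-k_{a2}}\Big(\frac{x_3}{\eta}\Big)^{-k_{a3}}=(1+O(h))\frac{x_a}{\eta},\qquad \mu=\sum_{a>3}\mu_a.$$

By (4), $\frac d{dt}\log\mu_a$ is $O(\eta)$ under rows 2 and 3. Under row 1 it is $-\sum_{b>3}S_{ab}x_b+O(\eta^2)$, where $S$ is the Schur complement of $\Gamma_0$ in $\Gamma$. Since $S$ is positive definite and $h$ is small, under row 1

$$\dot\mu\le-c\eta\mu^2+O(\eta^2)\mu$$

for a constant $c>0$.

Suppose $\mu\le h$ initially. During a round $\mu$ can grow by a factor of at most $1+O(\eta)$, so (5) applies throughout. If $\mu$ ever falls below $h/2$, it ends below $h$. Otherwise $\log\mu$ falls by at least $c'h^2-O(\eta)>0$, for a constant $c'>0$. In both cases the round ends with $\mu<h$.

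*Compactness.* The long use of P in step 6 gives $u_3\le-2\iota$ at the end of the round, for some $\iota>0$ independent of the initial $u$.

If $u_3\le-\iota$ initially, then the time spent at A is bounded below. So, in turn, are row 3's lead, the time at B, row 2's lead and the time at D. None of these bounds depends on how close $u_2$ initially is to zero. The round therefore ends with $u_2\le-2\iota'$ and every $y_k\ge2\iota'$, for some $\iota'>0$.

The starting conditions on $z$, together with $\mu\le h$, $u_3\le-\iota$, $u_2\le-\iota'$ and $y_k\ge\iota'$, define a compact set to whose interior every solution returns. No NE is met, because $x_1,x_2,x_3>0$ while $u\neq0$. □

The filter's error enters at step 4. Column P becomes attractive because $x_3$ rises while row 2 is being played.

### 3.2 Potential Games

For uniform noise, write $K_a(o)=\kappa(I\{o=a\}+\theta)$, where $\kappa=1-\varepsilon-\varepsilon/(m-1)$ and $\kappa\theta=\varepsilon/(m-1)$. Under action $b$, equation (1) becomes

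$$\frac d{dt}\log x_a=\kappa\Big(s_a+\theta\sum_js_j\Big),\qquad s_a=\frac{I\{a=b\}-x_a}{x_a+\theta}.\tag{6}$$

Consequently, for a set $J$ of $k$ actions and $a\notin J$,

$$\frac d{dt}\log\frac{x_a}{\big(\prod_{j\in J}x_j\big)^{\theta/(1+k\theta)}}=\kappa\Big(s_a+\frac{\theta}{1+k\theta}\sum_{j\notin J}s_j\Big).\tag{7}$$

Now let $m=3$ and $\rho=\theta/(1+2\theta)\in(0,\frac12)$. Below, $\asymp$, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the channels.

**Lemma 2** *While $b$ is played, the other two actions $a,a'$ satisfy:*

*(i) $\dot x_b\asymp x_b(1-x_b)^2$;*

*(ii) $\frac d{dt}\log(x_a/x_{a'})\asymp x_{a'}-x_a$, so this ratio moves towards 1 without crossing it;*

*(iii) $\frac d{dt}\log\big(x_a/(x_bx_{a'})^\rho\big)\asymp-x_a$;*

*(iv) if $x_{a'}\ge x_a$, then $\dot x_{a'}<0$ and no coordinate has speed above $3|\dot x_{a'}|$.*

**Proof:** By (6), $\dot x_b=\kappa x_b\sum_{j\ne b}x_j(s_b-s_j)$, and $s_b-s_j\asymp1-x_b$. This gives (i). The derivative in (ii) is $\kappa(s_a-s_{a'})$. Part (iii) is (7) with $J=\{b,a'\}$. For (iv), part (ii) shows that the share $x_{a'}/(1-x_b)\ge\frac12$ is nonincreasing, so $\dot x_{a'}\le-\dot x_b/2$. □

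**Theorem 2** *Let the row player be observed through uniform noise of any level $\varepsilon\in(0,2/3)$ on three actions, and the column player through any erasure channel. Then some 3×3 common–interest game has a trap, on which $y$ is fully mixed. The game's only pure NE is its strict optimum.*

**Proof:** *The game.* Choose a large constant $q>11$, and then let $n$ be large. Put

$$T_1=n^q,\quad T_2=n,\quad T_3=n^{11},\quad \delta_k=e^{-\nu T_k},\quad H=n^3,\quad L=T_1^{1-\rho}n^{2\rho}.$$

Thus $H=o(L)$ and $L=o(T_1)$. The common payoff is:

| | Column 1 | Column 2 | Column 3 |
|---|---|---|---|
| Row 1 | $2$ | $-1$ | $1+\delta_3$ |
| Row 2 | $2+\delta_1$ | $0$ | $1-H$ |
| Row 3 | $2-L$ | $\delta_2$ | $1$ |

The only pure NE is $(2,1)$, and

$$f_1=2-Lx_3+\delta_1x_2,\qquad f_2=-x_1+\delta_2x_3,\qquad f_3=1-Hx_2+\delta_3x_1.$$

*The row player.* Let $\Delta_k(y)$ be the advantage of row $k+1$ over row $k$, with indices modulo 3. Its coefficient on $y_k$ is $\delta_k$, and its coefficient on $y_{k+1}$ is positive. Its coefficient on $y_{k-1}$ is negative, with magnitude between 1 and a power of $n$.

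Suppose the column player changes from $k-1$ to $k$ when $\Delta_{k-1}\ge0$ and $y_{k-1}\ge1-e^{-\nu n/2}$. While column $k$ is played, $\Delta_{k-1}$ is positive. Meanwhile $\Delta_k$ rises exponentially towards $\delta_k$, and crosses zero after time $T_k+O(\log n)$. So the row player uses $k$ for that long and then changes to $k+1$. By then the hypotheses for the next change of column hold.

*One round.* Let $C$ be defined by

$$x_1\in[0.4,0.6],\qquad x_2\in[n^{-12},n^{-4}],\qquad \Delta_3\ge0,$$
$$y_3\ge1-e^{-\nu n/2},\qquad y_1,y_2\ge e^{-3\nu T_1}.$$

Play from $C$ begins at $(1,3)$.

**Row 1.** By Lemma 2(iii), $x_2=O(n^{-4})$, so $f_3>f_2$. By (ii) and (iv), $x_2\le x_3$ and $f_1-f_3$ is strictly increasing. By (i), $x_3\asymp1/(1+t)$. The column player therefore changes to 1 after time $O(L)$, and stays there. The row player changes to 2 at time $(1+o(1))T_1$.

The ratio $x_2/x_3$ starts above $n^{-12}$. While it is below $\frac12$, its logarithm grows at a rate $\gtrsim1/(1+t)$. We choose $q$ so large that it reaches $\frac12$. This phase then ends with $x_2\asymp x_3\asymp1/T_1$.

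**Row 2.** By (iii), $x_3\lesssim T_1^{\rho-1}$, so $\int x_3\,dt=o(1)$ over any time $O(n)$. Over such a time, (iii) gives

$$Lx_3\asymp(n^2x_1x_2)^\rho.\tag{8}$$

Column 3 is never best in this phase. Indeed, $f_1=2-o(1)>f_3$ when $x_2\le n^{-5/2}$, and $f_3<-1\le f_2$ when $x_2$ is larger.

The belief $x_2$ reaches $n^{-3/2}$ in time $O(\log n)$. Until then, (i) and (iii) give $\dot x_3\asymp x_3$ and $\dot x_1,\dot x_2=o(1)$. At any zero of $f_1-f_2$ in this interval, $Lx_3=3+o(1)$, so $f_1-f_2$ has negative derivative there. At the end of the interval, $Lx_3\asymp n^{\rho/2}$. Hence the column player changes to 2, exactly once.

For a further time $2n$ under row 2, we have $x_1\ge(1-x_2)/2\gtrsim1/n$. So $x_1x_2\gtrsim n^{-3/2}$, and (8) keeps $f_1<-1$. Column 2 is therefore played until the row player changes to 3, after time $n+O(\log n)$. At that point $x_1\asymp1/n$ and $x_2=1-o(1)$.

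**Row 3.** Now $x_3$ increases, so $f_1<-1$ continues to hold. By (ii), $1/n\lesssim x_1/x_2\le1$. By (iv), $f_3-f_2$ is strictly increasing. It crosses zero when $x_2\asymp n^{-3}$, after time $O(n^3)$. The column player changes to 3, and the row player changes to 1 after a further $T_3+O(\log n)$. Then $x_2\asymp n^{-11}$ and $x_1\gtrsim n^{-12}$.

**Row 1 again.** By (iii), $x_2\lesssim n^{-11+12\rho}\le n^{-5}$. By (ii), $x_2/x_3\gtrsim n^{-11}$. Column 3 thus remains best until $x_1=\frac12$, at which time $n^{-12}<x_2<n^{-4}$.

The round lasts less than $2T_1$, and each $y_k$ exceeds $\frac12$ during it. All the inequalities defining $C$ now hold strictly. No NE is met, because $x$ is fully mixed and the row player is never indifferent among all three rows. □

In every round the team plays the optimum $(2,1)$. The column player leaves it because its filter inflates the probability of the disastrous row 3, which is not being played.

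### 3.3 Noise on Both Players

**Corollary 1** *Let both players be observed through uniform noise of level $\varepsilon\in(0,2/3)$. There are nonempty open sets of common–interest games and of zero–sum games, with three rows and sufficiently many columns, in which the following holds. From every fully mixed prior, with positive probability, the beliefs of Bayesian FFP eventually remain a fixed distance from every NE.*

**Proof:** Take a trap $C$ from Theorem 1 or 2, with $m=3$ and $\nu=1-\varepsilon$. Let $J$ be the set of its $k$ columns. Add strictly dominated columns, with payoffs independent of the row, to make $M$ columns in all. The row player's choice depends only on the belief $\tilde y$ conditional on $J$.

Let $\kappa,\theta$ now refer to uniform noise on $M$ actions. Define $C'$ by

$$(x,\tilde y)\in C,\qquad y_a\le M^{-2}\Big(\prod_{j\in J}y_j\Big)^{\theta/(1+k\theta)}\quad\text{for all }a\notin J.$$

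The added columns are never played. By (7), the new inequalities hold strictly at all positive times. In particular, these columns have total belief at most $1/M$.

As $M\to\infty$, we have $\theta\to0$ and $\kappa\to\nu$. Under column $b$, equation (6) then gives

$$\frac d{dt}\log\frac{\tilde y_i}{\tilde y_j}\ \longrightarrow\ \nu\left(\frac{I\{i=b\}}{\tilde y_i}-\frac{I\{j=b\}}{\tilde y_j}\right),$$

uniformly on compact sets of fully mixed $\tilde y$. The limit is the equation $\dot{\tilde y}=\nu(e_b-\tilde y)$. By the compactness argument in Lemma 1, $C'$ is a trap for large $M$. Apply Lemma 1(b). □

This refutes the claim in [3] that Bayesian FFP converges in potential games when the noise is known.

## 4 Filters That Preserve Convergence

The cycles above need the belief in an unplayed action to rise. We now show that zero–sum games demand much more than ruling this out: the beliefs in all unplayed actions must fall in exact proportion. We first prove a lemma on matrix products, then apply it to general filters, and finally return to the Bayesian filter.

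### 4.1 A Growth Lemma

Let $m\ge3$ and $Q_{bk}>0$ for $b\ne k$. Put $D_b=\sum_{k\ne b}Q_{bk}$ and $r_{bk}=Q_{bk}/D_k$. Let $\mathcal L_b=\{\ell\in\mathbb R^m_+:\ell_b=0\}$, and define $A_{bk}:\mathcal L_b\to\mathcal L_k$ by

$$(A_{bk}\ell)_a=\ell_a+r_{bk}\ell_k\qquad(a\ne k).$$

A *word* $w$ is a sequence of actions in which neighbours differ. We write $A_w$ for the composition of the maps along it.

**Lemma 3** *If $Q_{bk}\ne Q_{b'k}$ for some distinct $b,b',k$, then some word $w$ contains every action, ends where it starts, and satisfies $\|A_w\ell\|_1\ge2\|\ell\|_1$ for all $\ell$ in its domain.*

The proof uses an extremal norm [17]. The volume count was suggested by the positivity of entropy production [18] and by the Hamiltonian view of zero–sum play [15].

**Proof:** Suppose first that all the products $A_w$ are uniformly bounded. Put $N_b(\ell)=\sup_w\|A_w\ell\|_1$, where $w$ ranges over words starting at $b$, including the one–letter word. This is a supremum of a bounded family of linear functions on $\mathcal L_b$. It is therefore continuous and homogeneous. Also $N_b(\ell)\ge\|\ell\|_1$ and $N_k(A_{bk}\ell)\le N_b(\ell)$.

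Let $V_b$ be the volume of $\{N_b\le1\}$. The map $A_{bk}$ multiplies volume by $r_{bk}$. Its image is the part of $\mathcal L_k$ where $\ell_b$ is the smallest coordinate other than $\ell_k$. For fixed $k$ these images have disjoint interiors, so

$$\sum_{b\ne k}r_{bk}V_b\le V_k.$$

Multiply by $D_k$ and sum over $k$. Both sides become $\sum_bD_bV_b$, so each inequality is an equality. By continuity and homogeneity, $N_k(A_{bk}\ell)=N_b(\ell)$ for all $\ell$.

For distinct $b,b',k$ we have $A_{bb'}e_k=e_k$, and hence $N_b(e_k)=N_{b'}(e_k)$. We also have $A_{bk}e_k=r_{bk}(\mathbf 1-e_k)$, and hence $N_b(e_k)=r_{bk}N_k(\mathbf 1-e_k)$. Therefore $r_{bk}=r_{b'k}$, contrary to the hypothesis.

So the products are unbounded. Any word containing every action has a strictly positive matrix: the vector $e_a$ is unchanged until $a$ occurs, and is strictly positive in each cone from then on. Take a product with a sufficiently large entry, and place it between two such words, chosen from a fixed finite list so that the result ends where it starts. Every entry of the resulting matrix is at least 2. □

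### 4.2 Stability Requires an Unbiased Filter

**Theorem 3** *Let $m\ge3$. Suppose the filter tracking the row player is consistent but not unbiased, and the belief about the column player has drift $\nu(e_k-y)$. Then there is a zero–sum game with at most $m+2$ columns in which $E$ is not stable. In this game, from every fully mixed prior, some weakened FFP almost surely fails to converge to $E$.*

**Proof:** For a fully mixed $p$ and small $h>0$, take the columns

$$f_0=0,\qquad f_k=x_k-(1-h)p_k\quad(k=1,\dots,m).$$

Put $z_k=f_k/h$, so that $\sum_kz_k=1$. In the first case below we add one more column. In both cases, some $x$ makes every column other than 0 strictly positive. The value of the game is thus 0 and $E=X\times\{e_0\}$, where $X$ is the set on which all columns are nonnegative. This is a compact convex set of fully mixed strategies.

*Case 1: for some $b\ne a$, $F_b(x)_a\ge0$ on a nonempty open set.* Choose $p$ in that set and add the column $p_a-x_a$. Starting from $(p,e_0)\in E$, let the players use row $b$ and the new column. Both are best responses for a positive time, so this is a solution that leaves $E$.

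*Case 2: there is no such set.* Each set $\{F_b(x)_a<0\}$ is then open and dense.

If $F_b(x)_a$ is independent of $b\ne a$ for every $a$, then $F_b(x)=ge_b-d$ for a scalar $g$ and a vector $d$. Consistency forces $d=gx$. Since the filter is not unbiased, this independence fails on a nonempty open set. We can therefore choose $p$ so that the numbers $Q_{bk}=-F_b(p)_k$ satisfy Lemma 3. Note that $F_k(p)_k=D_k$. Let $w$ be the word from that lemma.

The row player chooses an action $b$ with the largest $y_b$. Call $\ell_a=y_b-y_a$ its *leads*. The dynamics resemble the switched arrival system of [4]. A transition from row $b$ to row $k$ has three parts.

1. Row $b$ and column 0 are played until $z_k=0$. This takes time $O(h)$.
2. Column $k$ is played until $y_k$ catches up with $y_b$. This takes time $\tau=\nu^{-1}\log(1+\ell_k)$, where $\ell_k$ is the lead when column $k$ begins.
3. Row $k$ and column $k$ are played until $z_k$ returns to zero. This takes time $\tau'=(r_{bk}+o(1))\tau$.

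Here we require $\tau\le\eta$, with $\eta$ much smaller than $h$, and $o(1)$ refers to $h\to0$. The other coordinates of $z$ must stay positive during parts 2 and 3. Integrating $\dot y$ shows that the new leads satisfy

$$\ell'\ge(1-o(1))A_{bk}\ell\tag{9}$$

in each coordinate. For small $h$, one pass through $w$ therefore multiplies $\|\ell\|_1$ by at least $3/2$.

It remains to find solutions that follow $w$. Fix $y(0)$ arbitrarily close to $e_0$, such that the first letter of $w$ is the strict best response. Consider $N$ repetitions of $w$, and assign a trial value $\tau_j\in[0,\eta]$ to each transition.

Build the path of $x$ backwards, starting from the centre of the final face of the $z$–simplex. For a transition from $b$ to $k$, there is a unique small $\tau'_j$ such that running row $k$ backwards for time $\tau'_j$, and then row $b$ backwards for time $\tau_j$, returns to $z_k=0$. This moves $z$ by $O(\eta/h)$. Continue backwards under row $b$ until $z_b=0$.

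This last operation gives every other coordinate at least a fixed share of $z_b$. Since $w$ contains every action, a coordinate of size at least $1/(2m)$ is shared out in each pass. Hence, if $\eta/h$ is small, all coordinates other than $z_k$ exceed a positive constant during parts 2 and 3, uniformly in $N$. The path depends continuously on the trial values.

Now integrate $y$ forwards along this schedule. Define

$$\hat\tau_j=\min\big\{\eta,\ \nu^{-1}\log\big(1+(y_b-y_k)^+\big)\big\},$$

evaluated at the start of part 2 of transition $j$. By Brouwer's theorem, the map $\tau\mapsto\hat\tau$ has a fixed point.

At a fixed point, the path solves (3) up to part 2 of the first transition with $\tau_j=\eta$. For large $N$ there must be such a transition, since otherwise (9) would make the leads exceed 1. At that moment $y_b\ge\nu\eta$. As $\eta$ does not depend on $y(0)$, the set $E$ is not stable.

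*Weakened play.* In both cases there are solutions that start in $X\times\{y\}$, with $y$ within $1/j$ of $e_0$, and reach a fixed distance from $E$. Consistency makes $\beta\mapsto F_\beta(x)$ injective, so its image contains a neighbourhood of zero in the tangent space. The row player can therefore steer $x$ along any segment in a small neighbourhood of $X$, in bounded time.

Let the players use exact best responses until, at a sufficiently late time, the beliefs are within $1/j$ of $E$. If this never happens, the beliefs do not converge to $E$. Otherwise they make attempt $j$. The column player uses 0 while the row player randomises so as to steer $x$ to the start of the $j$th escaping solution. Both then copy that solution's actions. They abandon the attempt if the beliefs deviate from the resulting mean path by $1/j$.

All these actions are $O(1/j)$–best responses. The schedule has bounded length, so Doob's and Gronwall's inequalities give a conditional success probability of at least $\frac12$ when it starts late enough. Repeat for $j=1,2,\dots$. Almost surely, either the attempts stop or infinitely many succeed. Neither outcome allows convergence. □

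### 4.3 The Criterion for the Bayesian Filter

**Theorem 4** *Let both filters be Bayesian. Suppose the row player is observed through a channel $K$ on $m\ge3$ actions, and the column player through an erasure channel. The following are equivalent:*

*(a) $K$ is an erasure channel;*

*(b) $E$ is stable in every zero–sum game;*

*(c) in every zero–sum game, every weakened FFP converges to $E$ almost surely.*

**Proof:** Assume (b) or (c). By Theorem 3 the filter is unbiased. By (1), for distinct $a,b,b'$ and all fully mixed $x$,

$$\sum_o\frac{K_a(o)\big(K_b(o)-K_{b'}(o)\big)}{K_x(o)}=0.$$

By homogeneity this holds for all positive vectors $x$. Merge signals with proportional likelihood vectors, which changes neither the filter nor property (a). The rational functions $1/K_x(o)$ then have distinct poles, so every numerator is zero.

Thus a signal that is possible under $a$ is equally likely under all the other actions. If it is also possible under a second action, it is equally likely under all actions. This is (a).

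Conversely, assume (a), with rates $\nu_1,\nu_2$ for the two channels. We use the standard Lyapunov argument [6, 8]. Let $R$ be the payoff matrix, and put

$$W_1=\max_a(Ry)_a-x^\top Ry,\qquad W_2=x^\top Ry-\min_k(x^\top R)_k.$$

Along (3), with $Z=(\beta-x)^\top R(\beta'-y)$, we have almost everywhere

$$\dot W_1=\nu_2Z-\nu_1W_1,\qquad \dot W_2=-\nu_1Z-\nu_2W_2.$$

So $W=\nu_1W_1+\nu_2W_2$ satisfies $\dot W\le-\min(\nu_1,\nu_2)W$. Since $W$ vanishes exactly on $E$, this proves (b).

Weakened FFP is a bounded stochastic approximation of (3). By [1, Lemma 3.5 and Theorem 3.6], almost surely every point of its limit set lies on a solution that is defined for all real times. Since $W$ is bounded and decays exponentially, it is zero on any such solution. This proves (c). □

**Example 2** *Suppose that $m\ge3$ and that a sensor never misreports, but returns a blank with probability $\varepsilon_a<1$ when action $a$ is played. Properties (b) and (c) hold exactly when all the $\varepsilon_a$ are equal.*

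## 5 Sequential Decision–Making

The lookahead algorithm LFFP of [3] applies FFP to decentralised POMDPs (Dec–POMDPs), and its convergence is left there for future work. It scores an action by its expected immediate reward plus a continuation value indexed by depth and state.

**Corollary 2** *For every uniform noise level $\varepsilon\in(0,2/3)$, there is a two–agent, one–state Dec–POMDP in which Bayesian LFFP, at any lookahead depth and from any fully mixed prior, has positive probability of eventually keeping its beliefs a fixed distance from every stationary NE.*

**Proof:** Repeat a common–interest game from Corollary 1. With one state, every action has the same continuation value, so LFFP makes the same choices as FFP. The stationary NE are those of the stage game. □

## 6 Conclusions

A filter can learn every fixed strategy correctly and still fail when its output determines what is played next. We showed that the Bayesian filter sustains cycles in two–player zero–sum games for every full–support channel on at least three actions. It also does so in two–player potential games under arbitrarily weak uniform noise. On three or more actions, stability in all zero–sum games requires a consistent filter to be unbiased, and the Bayesian filter meets this requirement only on erasure channels. These results favour inverting the channel on the raw signal frequencies, as in [14], over averaging posteriors.

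The results have three limits. Our games depend on the channel and have widely separated payoff scales, so they do not measure how often failure occurs in practice. For channels without full support, we proved instability and failure under weakened best responses, but not failure of the random process under exact best responses. Finally, unbiasedness is necessary and a constant positive gain is sufficient for stability. Determining exactly which variable gains suffice remains open.
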